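\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mv}[1]{\textit{#1}}

\title{Winning the KRK Endgame on Boards with Both Sides\\
at Least Three: A Short Proof by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some combinatorial theorems proved with computer support can be proved
by hand once the object whose existence they assert is chosen
differently. One example is the theorem of Jani\v{c}i\'c, Mari\'c and
Malikovi\'c that White, on turn, has a winning strategy in the chess
endgame of king and rook against king on the $n\times n$ board, for
$n\geq4$. We give a short, complete, computer-free proof, using a
six-rule strategy different from theirs. On every $m\times n$ board
with $m,n\geq3$, and without the fifty-move rule, this strategy mates
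within $3(m+n)-5$ moves from every legal position with White on turn.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Knowing how to win a game and having a proof that it can be won are
different things. The endgame of king and rook against king (KRK) is
taught to beginners, who learn to shut the lone king in a rectangle and
to make the rectangle smaller. A proof has to answer three questions,
for every position and for every board under consideration:
\begin{itemize}
\item How is the rectangle set up without losing the rook?
\item Why can Black not stop it from shrinking?
\item How does White end with checkmate and never with stalemate?
\end{itemize}

Jani\v{c}i\'c, Mari\'c and Malikovi\'c \cite{JMM} proved in
Isabelle/HOL that White has a winning strategy on the $n\times n$ board
for every $n\geq4$. Their strategy has eight rules, and its correctness
rests on six lemmas, about sequences of up to seven plies, that are
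established by an SMT solver. Earlier, Elkies
\cite[Proposition~2.1]{Than} had outlined in one paragraph why the
rectangle method mates in $O(m+n)$ moves on an $m\times n$ board with
$m,n\geq3$. The outline takes the answers to the three questions for
granted.

In this paper we choose a strategy for which all three answers are
short. We prove that, for $m,n\geq3$, it mates within $3(m+n)-5$ moves
from every legal KRK position with White on turn (as in \cite{JMM}, the
fifty-move rule is not in force). The case $m=n\geq4$ is the existence
theorem of \cite{JMM}; we do not reverify the particular strategy used
there. The proof needs no computation, no earlier result, and no
separate treatment of small boards.

\paragraph{Overview of the paper}
Section~\ref{sec:back} recalls the rules. Section~\ref{sec:repr}
describes the positions of interest and the strategy.
Section~\ref{sec:reason} contains the whole proof: four lemmas, followed
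by the central theorem. Section~\ref{sec:related} compares it with
earlier arguments, and Section~\ref{sec:concl} concludes.

\section{Background}
\label{sec:back}

The board consists of the squares $(x,y)$ with $0\leq x<m$ and
$0\leq y<n$, where $m,n\geq3$. Near the corner $(0,0)$ we also use chess
notation, so a1 is $(0,0)$, b3 is $(1,2)$, and the third rank is $y=2$.
The \emph{distance} between $(x,y)$ and $(x',y')$ is
$\max(|x-x'|,|y-y'|)$. Squares at distance~1 are \emph{adjacent}. They
are \emph{side neighbours} if they share an edge, and \emph{diagonal
neighbours} otherwise. We rotate and reflect the board freely, which may
exchange $m$ and $n$.

We use the conventions of \cite{JMM}. A KRK position has the white king,
the white rook and the black king on distinct squares. It is
\emph{legal} if the kings are not adjacent and the side not on turn is
not in check. The pieces move as usual, and there is no castling,
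fifty-move rule or draw by repetition. A \emph{strategy} offers White
one or more moves, depending only on the current position. It is
\emph{winning} if every play that follows it, from any legal KRK
position with White on turn, ends with Black checkmated. The length of a
play is the number of White's moves.

One fact is used throughout without mention. With White on turn, the
black king is not in check, so \emph{the only piece that can obstruct
the rook is the white king}.

\section{Problem Representation}
\label{sec:repr}

\subsection{Auxiliary Notions}

\noindent\textbf{Posted rook:}
The rook is \emph{posted} if it is adjacent to the white king, and its
rank or its file lies strictly between the two kings. A posted rook is
still posted after Black's move, since it is protected and attacks every
other square of that dividing line.

\medskip
\noindent\textbf{Level:}
A posted rook has \emph{level}~0. Any other rook has level~1 if it is a
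diagonal neighbour of the white king, level~2 if it is a side neighbour,
level~3 if it is elsewhere on the white king's rank or file, and level~4
otherwise. A move by Black that does not capture the rook cannot raise
its level.

\medskip
\noindent\textbf{Standard form:}
Let White be on turn with the rook posted. Turn the board so that the
rook's rank has the white king above it and the black king below it. The
black king is not in check, so it is not on the rook's file, and after a
reflection it is to the left of that file. The pieces then stand as
follows:
\begin{equation}
\label{eq:std}
\begin{array}{ll}
\text{rook:}       & (r,s),\\
\text{white king:} & (r+e,\,s+1),\quad e\in\{-1,0,1\},\\
\text{black king:} & (x,y),\quad x<r,\ \ y<s.
\end{array}
\end{equation}
If $e\neq1$, this orientation is unique and we call the position
\emph{ready}. If $e=1$, the two coordinates can be exchanged, and either
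orientation may be used.

\medskip
\noindent\textbf{Box and room:}
The \emph{box} is $\{0,\dots,r-1\}\times\{0,\dots,s-1\}$, and the
\emph{room} is $r+s$. By \eqref{eq:std}, the room is at least $2$ and at
most $m+n-3$. No square of the box is attacked, while each square
bordering it is attacked or occupied by the protected rook. Hence, if
\eqref{eq:std} holds with Black on turn, \emph{Black's legal moves are
exactly the moves to adjacent squares of the box}. In particular, they
preserve \eqref{eq:std}.

\subsection{A Strategy for White}
\label{sec:strategy}

White uses the first rule that applies. In rules 3--6 the rook is posted
and the position is taken in standard form.

\begin{itemize}
\item[\textbf{1.}] \mv{Finish}: If mate can be forced within five moves,
  play the first move of a shortest forced mate.
\item[\textbf{2.}] \mv{Gather}: If the rook is not posted, then among
  the rook moves after which it cannot be captured, play one that gives
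  it the least level.
\item[\textbf{3.}] \mv{Follow}: If $e=1$, move the king to $(r,s+1)$.
\item[\textbf{4.}] \mv{Squeeze}: If $x\leq r-2$, move the rook to
  $(r-1,s)$.
\item[\textbf{5.}] \mv{Oppose}: If $x=r-1$ and $y\leq s-2$, move the
  king to $(r-1,s)$.
\item[\textbf{6.}] \mv{Wait}: If $(x,y)=(r-1,s-1)$, move the king to
  whichever of $(r-1,s+1)$ and $(r,s+1)$ it is not on.
\end{itemize}

The only mates that the proof needs from \mv{Finish} are written out in
Lemma~\ref{lem:corner}.

\section{Reasoning About the Strategy}
\label{sec:reason}

\subsection{Stalemate and Checkmate}

\begin{lemma}
\label{lem:stale}
If Black is stalemated in a KRK position, then the black king is in a
corner and the kings are at distance~$2$.
\end{lemma}

\begin{proof}
In this proof, put the origin at the black king. Its side neighbours are
empty, since it is not in check, and so all of them are attacked. There
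are at least two of them, and exactly two only in a corner.

Suppose that the rook is a diagonal neighbour of the black king, say on
$(1,1)$. It must be protected, so the white king lies in $\{0,1,2\}^2$
and is at distance~2 from the origin. Neither white piece can attack
$(-1,0)$ or $(0,-1)$, so these two squares are off the board, as
required.

Otherwise the rook attacks at most one side neighbour. Indeed, an attack
along a coordinate axis would give check, so it attacks $(\pm1,0)$ only
from the file $x=\pm1$, and $(0,\pm1)$ only from the rank $y=\pm1$. The
white king also attacks at most one, because a square adjacent to two
side neighbours is within distance~1 of the origin. So there are exactly
two side neighbours, and the white king attacks one of them, which puts
it at distance~2.
\end{proof}

\begin{lemma}
\label{lem:corner}
Consider a legal KRK position with White on turn and the black king on
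\textup{a1}.
\begin{itemize}
\item[\textup{(a)}] If the kings are at distance~$2$, White can force
  mate within three moves.
\item[\textup{(b)}] If the rook is on \textup{b3} and the white king on
  \textup{a4} or \textup{b4}, White can force mate within five moves.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By reflection in the diagonal through a1, assume that the white king
is on c1, c2 or c3. The rook gives no check, so it is not on the a-file,
on b1, or on c1. If the king is on c3, the rook is not on the first rank
at all, and by the same reflection we may assume that it is on b2 or
above the second rank.

If the king is on c1 or c2 and the rook is above the second rank, moving
the rook to the a-file mates. In the other cases White plays as follows.
\begin{center}
\begin{tabular}{@{}llll@{}}
\hline
king & rook & first move & second move\\
\hline
c1 & below the third rank  & rook up to the third rank & Kc2\\
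c2 & below the third rank  & rook up to the third rank & rook move\\
c3 & b2                    & Rb3                       & Kc2\\
c3 & above the second rank & Kc2                       & rook move\\
\hline
\end{tabular}
\end{center}
Here ``rook move'' means down to the third rank or, if the rook is
already on that rank, along it to b3 or c3.

After the first move, b1 and b2 are attacked and a2 is not, so Black
must play Ka2. After the second, the white king is on c2, guarding b1,
b2 and b3, and the rook attacks a3 along the third rank. Black must
return to a1, and Ra3 mates.

(b) While a protected rook stands on b3 and the white king is on b4, c3
or c2, Black can only alternate between a1 and a2. From b4, White plays
1.~Kc3 Ka2 2.~Kc2 Ka1 3.~Ra3 mate. From a4, White plays 1.~Kb4 Ka2
2.~Kc3 Ka1 and uses~(a).
\end{proof}

A rook move leaves both kings where they are. So, by
Lemmas~\ref{lem:stale} and~\ref{lem:corner}(a),
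\begin{equation}
\label{eq:nostale}
\text{if \mv{Finish} does not apply, then no rook move stalemates Black.}
\end{equation}

\subsection{Setting Up and Shrinking the Box}

Call a move by White \emph{sound} if it is legal, does not stalemate
Black, and does not allow the rook to be captured. The next two lemmas
describe play under the strategy \emph{for as long as \mv{Finish} does
not apply}.

\begin{lemma}
\label{lem:gather}
From any legal KRK position with White on turn, at most four moves, all
sound, lead to a position in which the rook is posted or \mv{Finish}
applies.
\end{lemma}

\begin{proof}
By \eqref{eq:nostale}, and since Black cannot raise the level, it
suffices to find at each positive level a rook move that lowers the
level and does not allow a capture.

At level~4, the rook can reach a square on the white king's file and a
square on the white king's rank. If the black king were adjacent to
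both, it would be within one file and one rank of the white king, which
is illegal. So one of these two moves is safe.

At level~3, the rook slides to a side neighbour of the white king. At
level~2, it steps to a diagonal neighbour. At level~1, use the fact that
the kings are not adjacent to turn the board so that the black king is
at least two ranks below the white king. The rook is not posted, so it
is on the rank just above its king, and moving it two squares down posts
it. In these three cases the rook ends up protected.
\end{proof}

\begin{lemma}
\label{lem:shrink}
Let White be on turn with the rook posted. Until \mv{Finish} applies,
all prescribed moves are sound, and the following hold.
\begin{itemize}
\item[\textup{(a)}] If the position is not ready, one move leads to a
  ready position with the same room.
\item[\textup{(b)}] If it is ready, at most three moves lead to a ready
  position whose room is smaller by one.
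\end{itemize}
In a position with room~$2$, \mv{Finish} applies.
\end{lemma}

\begin{proof}
If the room is~2, the black king is on a1 and the white king is on a3,
b3 or c3, so Lemma~\ref{lem:corner}(a) gives the last claim. We may
therefore assume that the box has more than one square. Each move below
leaves the white pieces adjacent and the kings non-adjacent. By
\eqref{eq:nostale}, soundness then only requires that the king moves do
not stalemate.

\mv{Follow} preserves \eqref{eq:std} and the box, and makes $e=0$. Black
has a move inside the box, after which the position is ready. This
proves~(a). In a ready position, one of the following three rules is
used.

\mv{Squeeze} gives \eqref{eq:std} with $r-1$ in place of $r$. After
Black's reply, and one \mv{Follow} if needed, the position is ready.
This takes at most two moves.

\mv{Oppose} puts both kings on the file $r-1$. If it stalemated Black,
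then by Lemma~\ref{lem:stale} the black king would be on a1, the only
corner of the board in the box, and the white king on a3. Then
$(r,s)=(1,2)$, so the move was made from a position of
Lemma~\ref{lem:corner}(b), where \mv{Finish} applies. Hence Black has a
reply. The rook bars the file $r$ and the white king bars the rank
$s-1$, so the black king lands on a square $(x',y')$ with
\[
x'\in\{r-2,\,r-1\},\qquad y'\leq s-2.
\]
No file lies strictly between the kings. So the rook, which is on the
white king's rank, is not posted, and the unique rook move that posts it
is to $(r,s-1)$. \mv{Gather} plays this move, giving \eqref{eq:std} with
$s-1$ in place of $s$ and with $e=-1$. After Black's reply the position
is ready. This takes two moves.

\mv{Wait} preserves \eqref{eq:std} and the box, and keeps $e\neq1$.
Black has a move inside the box and must leave $(r-1,s-1)$. So
\mv{Squeeze} or \mv{Oppose} comes next, for a total of at most three
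moves.
\end{proof}

\subsection{The Central Theorem}

\begin{theorem}
\label{thm:main}
Let $m,n\geq3$. From every legal KRK position on the $m\times n$ board
with White on turn, the strategy of Section~\ref{sec:strategy}
checkmates within $3(m+n)-5$ moves, whatever Black plays. In particular,
White has a winning strategy on the $n\times n$ board for every
$n\geq4$.
\end{theorem}

\begin{proof}
Consider the play until \mv{Finish} first applies. By
Lemmas~\ref{lem:gather} and~\ref{lem:shrink}, all its moves are sound,
and a ready position arises within $4+1$ moves. Its room is at most
$m+n-3$. From then on the room drops by one at least every three moves,
and \mv{Finish} applies at room~2 at the latest. So it applies after at
most $5+3(m+n-5)$ moves. Once it applies, it keeps applying and shortens
the forced mate with each move, so Black is mated within five more
moves.
\end{proof}

On the ordinary board the bound is 43 moves, within the fifty that the
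rules of chess allow.

\section{Related Work}
\label{sec:related}

Shrinking a rectangle is a traditional way to play this endgame. Bratko
\cite{Bratko} turned it into a list of rules and gave an informal
correctness proof for the ordinary board. Several of our notions come
from his strategy, as presented in \cite{JMM}: the room (in the additive
form used in \cite{JMM}), the rook that divides the kings, and the
squeezing move. When $y=s-2$, \mv{Oppose} produces his L-pattern.

Variants of Bratko's strategy were verified by SAT solving \cite{MJ} and
in Isabelle/HOL \cite{MJM}, and the extension to $n\times n$ boards with
$n\geq4$ is in \cite{JMM}. That strategy places the rook by three rules,
one of which is needed only for $n=4$ and $n=5$; \mv{Gather} takes the
place of all three. Its termination argument uses, besides the room, the
distance of the white king from a critical square, which we do not need.
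On the other hand, it looks only two moves ahead for a mate, and its
computed worst case on the ordinary board, 33 moves, is below our bound.

The closest argument is the outline by Elkies, published by
Thanatipanonda \cite[Proposition~2.1]{Than}. The range $m,n\geq3$, the
order $O(m+n)$, and the plan of shortening one side of the rectangle in
a bounded number of moves with a protected rook all appear there. The
outline gives no moves: it asserts the shrinking step and the final
mate, and does not discuss stalemate or how the rectangle is reached.
These are the contents of our four lemmas. The same paper gives a
computer-generated analysis of $3\times n$ boards, and conjectures that
$m+n$ moves suffice for $m,n\geq4$, except on the $4\times4$ board.
Theorem~\ref{thm:main} does not settle that conjecture.

A choice between two routes, similar to the one at level~4 in
Lemma~\ref{lem:gather}, is used by Gehnen and Stannat
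\cite[Lemma~5]{GS} to bring a queen next to her king in Fog of War
chess.

\section{Conclusions}
\label{sec:concl}

We have proved by hand that, without the fifty-move rule, White on turn
wins every legal KRK position on every rectangular board with both sides
at least~3. Three choices keep the proof short.

\begin{itemize}
\item \emph{Bring the rook to a stationary king.} The rule that kings
  cannot be adjacent supplies a safe route, so the rook never needs
  space to run away and small boards are no exception.
\item \emph{Keep the white king just behind the rook.} In a ready
  position only one square of the box delays White, and Black is obliged
  to leave it.
\item \emph{Treat stalemate and checkmate together.} Wherever a rook
  move could stalemate, White has a mate within three moves, and the
  same mate ends the shrinking.
\end{itemize}

\begin{thebibliography}{MJM15}

\bibitem[Bra78]{Bratko}
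I.~Bratko.
Proving correctness of strategies in the AL1 assertional language.
\emph{Information Processing Letters}, 7(5):223--230, 1978.

\bibitem[GS26]{GS}
M.~Gehnen and J.~Stannat.
Fog of War chess.
arXiv:2601.18813, 2026.

\bibitem[JMM19]{JMM}
P.~Jani\v{c}i\'c, F.~Mari\'c, and M.~Malikovi\'c.
Computer-assisted proving of combinatorial conjectures over finite
domains: a case study of a chess conjecture.
\emph{Logical Methods in Computer Science}, 15(1):34:1--34:37, 2019.
arXiv:1801.07528.

\bibitem[MJ13]{MJ}
M.~Malikovi\'c and P.~Jani\v{c}i\'c.
Proving correctness of a KRK chess endgame strategy by SAT-based
constraint solving.
\emph{ICGA Journal}, 36(2), 2013.

\bibitem[MJM15]{MJM}
F.~Mari\'c, P.~Jani\v{c}i\'c, and M.~Malikovi\'c.
Proving correctness of a KRK chess endgame strategy by using
Isabelle/HOL and Z3.
In \emph{Automated Deduction, CADE-25}, LNCS 9195. Springer, 2015.

\bibitem[Tha14]{Than}
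T.~Thanatipanonda.
Rook endgame problems in $m$ by $n$ chess.
arXiv:1403.4966, 2014.

\end{thebibliography}

\end{document}
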